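# A SHORT PROOF OF CONVERGENCE FOR REGULARIZED BEST RESPONSE DYNAMICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the convergence theorem of Barron, Goebel, and Jensen for the best response dynamics built from the regularized convex and concave envelopes of a payoff $U(x,y)$ on compact convex sets. If the envelopes are finite, $U$ has a saddle point, and the best response maps are upper semicontinuous with convex values, then every trajectory and its best responses approach the saddle set. Continuity of $U$ is not needed, and the duality gap of the best responses decays exponentially.

*Mathematics Subject Classification.* Primary 91A25, 49J35; Secondary 34A60, 37B25.

*Key words and phrases.* Best response, saddle point, convex envelope, inf convolution.

## 1. INTRODUCTION

Barron, Goebel, and Jensen [2] study best response dynamics for a zero sum game whose payoff $U:X\times Y\to\mathbb R$ need not be concave-convex. They convexify $U$ in $y$, concavify it in $x$, and regularize the results by inf and sup convolution. This produces two functions $U_k^-\le U\le U_k^+$ and the system

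$$\dot\xi+\xi\in\arg\max_{x\in X}U_k^-(x,\eta),\qquad \dot\eta+\eta\in\arg\min_{y\in Y}U_k^+(\xi,y).$$

Their main result [2, Theorems 2.11 and 2.12] assumes that $U$ is continuous and has a saddle value, and that the two best response maps are upper semicontinuous with convex values. It says that the almost cluster points of the best responses $(\dot\xi+\xi,\dot\eta+\eta)$, and those of the trajectory $(\xi,\eta)$, are saddle points of $U$.

The model for this result is the theorem of Hofbauer and Sorin [5] on concave-convex payoffs, where the duality gap is a Lyapunov function. Gap functions play the same role in recent work on monotone variational inequalities [3] and socially concave games [4]. The corresponding function in [2] is

$$V(x,y)=\max_{a\in X}U_k^-(a,y)-\min_{b\in Y}U_k^+(x,b).$$

The difficulty is that $V$ can vanish away from the saddle set. To get around this, [2] establishes continuity and differentiability properties of the envelopes, identifies the points where they touch $U$, differentiates $V$ by a formula from variational analysis, and applies a theorem of Aubin and Cellina on monotone trajectories. We know of no other proof.

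Our purpose is to replace these steps with one inequality for the envelopes and one differential inequality. The new step is to add to $V$ a small multiple of the payoff of an arbitrary fixed pair of responses. Along a trajectory, the spare term in the decay of $V$ cancels the unknown term in the growth of this payoff. It follows that *at every cluster point of a trajectory, the set of best responses is exactly the saddle set*. Upper semicontinuity then gives convergence of the best responses, and convexity of the values gives convergence of the trajectory.

Apart from compactness and the calculus of absolutely continuous functions, we use only that partial minimization preserves convexity and that finite convex functions have subgradients. The conclusion is stronger than that of [2]: the distances to the saddle set tend to zero, and the duality gap of the best responses is $O(e^{-\tau/4})$ at time $\tau$. Continuity of $U$ is replaced by finiteness of the envelopes, so the extension indicated in [2, Remark 2.13] is included.

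Several ingredients are borrowed. The function $\Phi$ below is of the type introduced by Nikaidô and Isoda [7]. Lemma 2.1(2) is a quantitative form of the comparison along a segment used in [2, proof of Lemma 2.4(9)]. Lemma 2.3 is the familiar envelope argument (see [5], [6]). The final passage from best responses to trajectories, through the distance to a convex set, follows an idea in [2].

Section 2 contains the whole proof. Section 3, which the proof does not use, shows by an example that a continuous quasiconcave-quasiconvex payoff can have nonconvex best response sets. For this reason our convergence theorem covers such payoffs as a separate case.

## 2. CONVERGENCE TO THE SADDLE SET

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty, compact, and convex. Put $Z=X\times Y$, and fix $U:Z\to\mathbb R$ and $k>0$. We write points as $z=(x,y)$ and $p=(a,b)$. The duality gap of $U$ is

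$$G(z)=\sup_{a\in X}U(a,y)-\inf_{b\in Y}U(x,b)\ \ge 0,$$

and $S=\{z\in Z\mid G(z)=0\}$ is the set of saddle points. Our standing assumption is

$$G\text{ is finite on }Z\quad\text{and}\quad S\ne\emptyset. \tag{2.1}$$

The first condition is equivalent to finiteness of the envelopes defined next. For continuous $U$ it is automatic, and the second condition says that $U$ has a saddle value: $\max_x\min_yU=\min_y\max_xU$.

Let $U^-(x,\cdot)$ be the greatest convex minorant of $U(x,\cdot)$ on $Y$, and let $U^+(\cdot,y)$ be the least concave majorant of $U(\cdot,y)$ on $X$. For $(a,b)\in Z$ and $(x,y)\in\mathbb R^{n+m}$ set

$$U_k^-(a,y)=\inf_{y'\in Y}\Big\{U^-(a,y')+\frac k2|y'-y|^2\Big\},\qquad U_k^+(x,b)=\sup_{x'\in X}\Big\{U^+(x',b)-\frac k2|x'-x|^2\Big\}.$$

We treat both players at once by writing

$$\Phi(p,z)=U_k^-(a,y)-U_k^+(x,b),\qquad V(z)=\sup_{p\in Z}\Phi(p,z),\qquad K=\frac k2(\operatorname{diam}Z)^2.$$

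The first lemma contains all that we need to know about the envelopes.

**Lemma 2.1.** *Let $p=(a,b)\in Z$.*

(1) *The function $\Phi(p,\cdot)$ is finite and convex on $\mathbb R^{n+m}$. It is Lipschitz on $Z$, with a constant independent of $p$.*

(2) *For all $z=(x,y)\in Z$ and $\lambda\in[0,1]$,*

$$-G(p)\le\Phi(p,z)\le(1-\lambda)\big[U(a,y)-U(x,b)\big]+K\lambda^2-\lambda G(p). \tag{2.2}$$

*Proof.* The constant $\inf_YU(a,\cdot)$ is a convex minorant of $U(a,\cdot)$, so $U_k^-(a,y)\ge\inf_YU(a,\cdot)$. Likewise $U_k^+(x,b)\le\sup_XU(\cdot,b)$. This gives finiteness and the lower bound in (2.2).

The expression minimized in $U_k^-(a,y)$ is jointly convex in $(y',y)$, and it is Lipschitz in $y\in Y$ with constant $k\operatorname{diam}Y$. Hence $U_k^-(a,\cdot)$ is convex, and Lipschitz on $Y$ with that constant. The same reasoning applies to $-U_k^+(\cdot,b)$, and (1) follows.

For the upper bound, take any $b'\in Y$ and test the infimum with $y'=(1-\lambda)y+\lambda b'$. Since $U^-(a,\cdot)$ is convex and lies below $U(a,\cdot)$,

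$$U_k^-(a,y)\le(1-\lambda)U(a,y)+\lambda U(a,b')+\frac k2\lambda^2(\operatorname{diam}Y)^2.$$

Symmetrically, for any $a'\in X$,

$$U_k^+(x,b)\ge(1-\lambda)U(x,b)+\lambda U(a',b)-\frac k2\lambda^2(\operatorname{diam}X)^2.$$

Subtract, and take the infimum over $a'$ and $b'$. $\square$

The bracket in (2.2) vanishes when $z=p$, and it never exceeds $G(z)$. Thus, for $p,z\in Z$ and $\lambda\in[0,1]$,

$$\Phi(p,p)\le K\lambda^2-\lambda G(p), \tag{2.3}$$

$$\Phi(p,z)\le G(z)+K\lambda^2-\lambda G(p). \tag{2.4}$$

The lower bound in (2.2) with $p\in S$, and (2.4) with $\lambda=0$, show that $0\le V\le G$ on $Z$. By Lemma 2.1(1), $V$ is Lipschitz on $Z$.

**Definition 2.2.** For $z=(x,y)\in Z$ let

$$BR_1^-(y)=\arg\max_{a\in X}U_k^-(a,y),\qquad BR_2^+(x)=\arg\min_{b\in Y}U_k^+(x,b),$$

so that

$$BR(z):=BR_1^-(y)\times BR_2^+(x)=\arg\max_{p\in Z}\Phi(p,z).$$

A *trajectory* is a locally absolutely continuous function $\zeta=(\xi,\eta):[0,\infty)\to Z$ such that

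$$w(\tau):=\dot\zeta(\tau)+\zeta(\tau)\in BR(\zeta(\tau))\quad\text{for almost every }\tau\ge0. \tag{2.5}$$

Limits involving $w(\tau)$ are taken through the times at which (2.5) holds.

From now on $\zeta$ is any trajectory, and $G_0=G(\zeta(0))$.

**Lemma 2.3.** *Let $\zeta$ and $u:[0,\infty)\to\mathbb R$ be differentiable at $\tau>0$. Let $F:\mathbb R^{n+m}\to\mathbb R$ be convex, and suppose that $F(\zeta(s))\le u(s)$ for all $s\ge0$, with equality at $s=\tau$. Then*

$$\dot u(\tau)+u(\tau)\le F(w(\tau)).$$

*Proof.* Let $q$ be a subgradient of $F$ at $\zeta(\tau)$. Then $s\mapsto u(s)-q\cdot\zeta(s)$ has a minimum at $s=\tau$. Therefore, at time $\tau$,

$$\dot u=q\cdot\dot\zeta=q\cdot(w-\zeta)\le F(w)-F(\zeta)=F(w)-u.\qquad\square$$

We come to the main computation. Fix $p\in Z$ and $\lambda\in(0,1]$, and put

$$u(\tau)=V(\zeta(\tau))+\lambda^2\Phi(p,\zeta(\tau)),\qquad c=2K\lambda^4-\lambda^3G(p).$$

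The function $u$ is locally absolutely continuous. For almost every $\tau$, (2.5) allows us to apply Lemma 2.3 with $F=\Phi(w(\tau),\cdot)+\lambda^2\Phi(p,\cdot)$. Using (2.3) with $\lambda^2$ in place of $\lambda$, and then (2.4), we get

$$\begin{aligned}\dot u+u&\le\Phi(w,w)+\lambda^2\Phi(p,w)\\&\le\big[K\lambda^4-\lambda^2G(w)\big]+\lambda^2\big[G(w)+K\lambda^2-\lambda G(p)\big]=c.\end{aligned}\tag{2.6}$$

So $e^\tau(u(\tau)-c)$ is nonincreasing. Its initial value is at most $2G_0$, by $V\le G$ and (2.4). Hence $u(\tau)\le2G_0e^{-\tau}+c$. We drop the term $V\ge0$ from $u$ and divide by $\lambda^2$ to obtain

$$\Phi(p,\zeta(\tau))\le\frac{2G_0e^{-\tau}}{\lambda^2}+2K\lambda^2-\lambda G(p)\qquad\text{for all }p\in Z,\ \lambda\in(0,1],\ \tau\ge0. \tag{2.7}$$

This estimate has two consequences. First, if $p\in BR(\zeta(\tau))$, its left side is $V(\zeta(\tau))\ge0$. The choice $\lambda=e^{-\tau/4}$ then gives $G(p)\le2(G_0+K)e^{-\tau/4}$.

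Second, suppose that $\zeta(\tau_j)\to z^*$ for some $\tau_j\to\infty$. Passing to the limit in (2.7), and recalling (2.2), we have

$$-G(p)\le\Phi(p,z^*)\le2K\lambda^2-\lambda G(p)\qquad\text{for all }p\in Z,\ \lambda\in(0,1].$$

Taking $\lambda$ small shows that $\Phi(p,z^*)=0$ for $p\in S$ and $\Phi(p,z^*)<0$ for $p\notin S$. Since $S\neq\emptyset$, the maximizers of $\Phi(\cdot,z^*)$ are exactly the points of $S$. This proves our first theorem.

**Theorem 2.4.** *Assume (2.1), and let $\zeta$ be a trajectory.*

(1) *For every $\tau\ge0$ and every $p\in BR(\zeta(\tau))$, we have $G(p)\le2(G_0+K)e^{-\tau/4}$.*

(2) *If $z^*$ is a cluster point of $\zeta(\tau)$ as $\tau\to\infty$, then $BR(z^*)=S$.*

To deduce convergence, assume one of the following conditions. The first is the hypothesis of [2].

* **(A)** $BR_1^-$ and $BR_2^+$ are upper semicontinuous and have convex values.
* **(B)** $U$ is continuous and $S$ is convex.

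In both cases $S$ is convex. Under (A) this follows from Theorem 2.4(2), because $\zeta$ has a cluster point in the compact set $Z$.

Let $\tau_j\to\infty$ and $p_j\in BR(\zeta(\tau_j))$. We claim that $\operatorname{dist}(p_j,S)\to0$. By compactness it suffices to consider the case where $\zeta(\tau_j)\to z^*$ and $p_j\to p^*$. Under (A), upper semicontinuity gives $\operatorname{dist}(p_j,BR(z^*))\to0$, and $BR(z^*)=S$. Under (B), $G$ is continuous, so $G(p^*)=0$ by Theorem 2.4(1). This proves the claim, and in particular $\operatorname{dist}(w(\tau),S)\to0$.

Finally, let $d(\tau)=\operatorname{dist}(\zeta(\tau),S)$. Lemma 2.3, with the convex function $F=\operatorname{dist}(\cdot,S)$, gives

$$\dot d+d\le\operatorname{dist}(w,S)\quad\text{almost everywhere.}$$

For each $\varepsilon>0$ the function $e^\tau(d(\tau)-\varepsilon)$ is therefore eventually nonincreasing. Hence $d(\tau)\to0$.

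Recall that $z^*$ is an *almost cluster point* of a measurable function $f$ on $[0,\infty)$ if $\{\tau\mid|f(\tau)-z^*|\le\varepsilon\}$ has infinite measure for every $\varepsilon>0$. Such a set contains arbitrarily large times at which (2.5) holds, so the almost cluster points of $w$ and $\zeta$ lie in the closure of $S$. The set $S$ is closed if $U$ is continuous. By Theorem 2.4(2), it is also closed if $BR$ has closed values. We have now proved the main theorem.

**Theorem 2.5.** *Assume (2.1) and either (A) or (B). Then every trajectory satisfies*

$$\operatorname{dist}(w(\tau),S)\to0\quad\text{and}\quad\operatorname{dist}(\zeta(\tau),S)\to0\qquad\text{as }\tau\to\infty.$$

*If $U$ is continuous, or if $BR$ has closed values, then every almost cluster point of $w$ and every almost cluster point of $\zeta$ is a saddle point of $U$.*

*Remark 2.6.* Case (A) contains Theorems 2.11 and 2.12 and Remark 2.13 of [2]. Case (B) applies to every continuous $U$ that is quasiconcave in $x$ and quasiconvex in $y$. Indeed, Sion's minimax theorem [8] states that such a function on a product of compact convex sets has a saddle value $\sigma$. Thus (2.1) holds, and

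$$S=\{x\mid U(x,y)\ge\sigma\ \ \forall y\in Y\}\times\{y\mid U(x,y)\le\sigma\ \ \forall x\in X\}$$

is convex, since each factor is an intersection of convex level sets.

## 3. AN EXAMPLE

The following example shows that $V$ alone cannot identify saddle points. It also explains why (B) is listed separately from (A).

**Example 1.** Let $X=[0,1]$, $Y=[-1,1]$, $k=1$, and

$$U(x,y)=xy-x(1-x)|y|=\begin{cases}x^2y,&y\ge0,\\(2x-x^2)y,&y\le0.\end{cases}$$

This function is continuous and is monotone in each variable when the other is fixed, so it is quasiconcave-quasiconvex. Its duality gap is $G(x,y)=\max\{y,0\}+2x-x^2$, and $S=\{0\}\times[-1,0]$.

Since $U(x,\cdot)$ is concave, its convex envelope is the chord $U^-(x,y)=xy-x(1-x)$. The infimum defining $U_1^-(x,\frac12)$ is attained at $y'=\frac12-x$, and

$$U_1^-(x,\tfrac12)=-\tfrac12x(1-x).$$

The maximum over $x$ is $0$, and $U_1^+(0,b)\ge U(0,b)=0$ for all $b$. As $V\ge0$, we conclude that $V(0,\frac12)=0$, although $(0,\frac12)\notin S$.

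Moreover, $BR_1^-(\frac12)=\{0,1\}$ is not convex. So quasiconcavity-quasiconvexity does not imply (A), contrary to the convexity assertion in [2, Lemma 2.8]. Theorems 2.11 and 2.12 of [2] are unaffected, because they assume convex values.

*Remark 3.1.* Like the theorems of [2], our results concern a given trajectory. Existence comes from the viability theorem [1, Chapter 4]: if a set valued map $\Gamma$ from $Z$ to $Z$ has closed graph and nonempty convex values, then $\dot\zeta+\zeta\in\Gamma(\zeta)$ has a solution in $Z$ on $[0,\infty)$ from every initial point. When $BR$ has nonconvex values this does not apply, and we do not claim that (2.5) has a solution. For continuous $U$, however, one may take the convex hull $\Gamma=\operatorname{co}BR$.

To see this, note that the envelope operations preserve order and commute with adding constants. Hence

$$|U_k^-(a,y)-U_k^-(a',y)|\le\max_Y|U(a,\cdot)-U(a',\cdot)|,$$

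and similarly for $U_k^+$. With Lemma 2.1(1), this makes $\Phi$ continuous on $Z\times Z$. So $BR$ has nonempty values and closed graph, and by Carathéodory's theorem the same is true of $\operatorname{co}BR$.

Under (2.1), inequality (2.6) persists for the enlarged inclusion. Write $w(\tau)=\sum_i\mu_ip_i$ as a convex combination of points $p_i\in BR(\zeta(\tau))$. Lemma 2.3 with $F=\sum_i\mu_i\Phi(p_i,\cdot)+\lambda^2\Phi(p,\cdot)$, followed by convexity, gives

$$\dot u+u\le\sum_{i,j}\mu_i\mu_j\Phi(p_i,p_j)+\lambda^2\sum_j\mu_j\Phi(p,p_j).$$

The bracket in (2.2) is antisymmetric in $(p,z)$, so it cancels in the double sum. We recover (2.6) with $\sum_i\mu_iG(p_i)$ in place of $G(w)$. The rest of Section 2 goes through, since $\operatorname{dist}(w,S)\le\max_i\operatorname{dist}(p_i,S)$ when $S$ is convex. Thus, for every continuous quasiconcave-quasiconvex $U$, the convexified dynamics have a solution from every initial point, and every solution approaches $S$.
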